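# Ergodic sources, Dirichlet series, and the fluctuations of tries without tameness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the classical sources of entropy $h$, the mean size $R_n$ of a trie built on $n$ words is either equivalent to $n/h$ or fluctuates periodically in $\log n$. We ask what remains of this alternative for an arbitrary stationary ergodic source with $h>0$ whose symbols have finite entropy. We assume one uniform integrability condition, called regularity, which holds whenever conditional probabilities decay uniformly.

For every such source, $R_n/n$ is almost periodic in mean on long windows of $\log n$. Its mean value is $1/h$ and its frequencies lie in an explicit countable group. If two finite words can be exchanged inside a text at odds other than $0$, $1$ or $\infty$, then $R_n/n$ converges or is asymptotically periodic, with no mixing hypothesis. For regular weak Bernoulli sources, with no mixing rate, we decide between the two cases and compute the periodic function.

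The classical alternative is false in general. We construct a Bernoulli source for which $R_n/n$ is neither convergent nor asymptotically periodic, and a source on a countable alphabet whose Dirichlet series has the natural boundary $\Re s=1$. We obtain no rates of convergence.

**Plan of the paper.** Section 1 describes the model, attaches two subgroups of $\mathbb R$ to a source, and states the results. Section 2 applies them to hidden Markov, dynamical, noisy and Gibbs sources, and discusses earlier work. Section 3 contains the proofs.

## 1. Probabilistic behaviour of tries built on ergodic sources.

**1.1. Ergodic sources.** A source on a finite or countable alphabet $\Sigma$ is given by the probabilities $p_w$ of its finite prefixes. Words with $p_w=0$ are omitted. Put
$$\Lambda(s)=\sum_w p_w^s,\qquad U=\sum_w p_w\,\delta_{-\log p_w},$$
so that $\Lambda(1+z)$ is the Laplace transform of $U$. Roux and Vallée [17] analyse trees by continuing $\Lambda$ to the left of $\Re s=1$, for sources that they call tame or periodic. We assume no continuation.

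Let $T$ be the shift on $X=\Sigma^{\mathbb Z}$, and write $x^-=(\dots,x_{-1},x_0)$ and $x^+=(x_1,x_2,\dots)$. For a probability $\mu$ on $X$, the laws of $x^\pm$ are $\mu^\pm$, and $\mu(w)$ is the measure of the cylinder $[w]=\{x_1\cdots x_{|w|}=w\}$.

**Definition 1.** A source is *ergodic* if $p_w=\int_{[w]}g\,d\mu$, where

- $\mu$ is invariant and ergodic, the symbol $x_1$ has finite entropy, and the entropy rate $h$ is positive;
- $g$ is a probability density that depends only on $x^+$.

It is *stationary* if $g=1$. Let $N_t$ be the number of prefixes $w$ of the emitted word with $t\le-\log p_w<t+1$. The source is *regular* if the family $(N_t)$ is uniformly integrable.

Since $h>0$, the emitted word has no atom, so $\sup_{|w|=k}p_w\to0$. For a regular source, $U[t,t+1)=\mathbb E N_t$ is bounded. A sufficient condition for regularity is the existence of $\ell$ such that
$$p_{wu}\le p_w/2\qquad\text{for all }w\text{ and all }u\in\Sigma^\ell, \tag{1}$$
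because then $N_t\le2\ell$. This condition passes from $\mu$ to $g\mu$ when $g$ and $1/g$ are bounded.

**1.2. The trie.** The internal nodes of the trie built on $n$ independent words are the prefixes shared by at least two of them. Its mean size and mean path length are
$$R_n=\sum_w\int_0^{p_w}n(n-1)y(1-y)^{n-2}dy,\qquad C_n=\sum_w np_w\big(1-(1-p_w)^{n-1}\big).$$
The ratio of this integral to $\int_0^{p_w}n^2ye^{-ny}dy$ tends to $1$ uniformly in $p_w$. Indeed, the integrands are uniformly equivalent on $[0,L/n]$, and beyond $L/n$ both integrals are close to $1$ when $L$ is large. Hence
$$R_n=n\,r(\log n)(1+o(1)),\qquad r=\psi*U,\qquad \psi(u)=e^{-u}\big(1-(1+e^u)e^{-e^u}\big). \tag{2}$$
The kernel is positive, is $O(e^{-|u|})$, and satisfies
$$\int\psi(u)e^{-zu}du=\frac{\Gamma(1-z)}{1+z}\qquad(|\Re z|<1). \tag{3}$$
For a regular source, $r$ is bounded and uniformly continuous.

**1.3. Two groups attached to a source.** Let $J(x)=-\log\mu(x_1\mid x_2,x_3,\dots)$. For a dynamical source, this is $\log|T'|$ up to a coboundary.

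**Definition 2.** The *frequency group* $\Theta$ is the set of reals $\theta$ for which some measurable $f_\theta$ of modulus one satisfies $f_\theta\circ T=e^{i\theta J}f_\theta$.

This is a measurable form of the eigenvalue condition in [17, Proposition 3]. The group $\Theta$ is countable (see 3.1).

The second group is read from the word probabilities. A *context* is a pair $(y,z)$ formed by a left-infinite and a right-infinite word. For a finite word $w$, possibly empty, let $\mu_w$ be the measure on contexts that gives mass $\mu(uwv)$ to the event "$y$ ends with $u$ and $z$ begins with $v$". Write $y_{(m)}$ and $z_{(m)}$ for the $m$ symbols nearest to the centre. By the martingale theorem for densities, the limit
$$\omega_{w,w'}(y,z)=\lim_m\frac{\mu(y_{(m)}\,w'\,z_{(m)})}{\mu(y_{(m)}\,w\,z_{(m)})}\in[0,\infty)$$
exists $\mu_w$-almost everywhere. It is the density of the absolutely continuous part of $\mu_{w'}$ with respect to $\mu_w$.

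**Definition 3.** A real $\tau$ is an *exchange value* if, for some words $w,w'$, one has $\mu_w\{|\log\omega_{w,w'}-\tau|<\eta\}>0$ for all $\eta>0$. The *exchange group* $\mathcal G$ is the closed subgroup of $\mathbb R$ generated by these values. We put $\mathcal G^\perp=\{\theta:\theta\mathcal G\subset2\pi\mathbb Z\}$.

For a memoryless source, $\mathcal G$ is the closed group generated by the numbers $\log p_i$.

**1.4. The fluctuations of an arbitrary source.**

**Theorem 1.** *Consider a regular ergodic source.*

*(a) For every $\varepsilon>0$ there are a finite set $\Theta_\varepsilon\subset\Theta\setminus\{0\}$ and a length $L_0$ with the following property. For each $L\ge L_0$ and all sufficiently large $t$, there are coefficients $a_\theta(t)$ such that*
$$\frac1L\int_0^L\Big|r(t+u)-\frac1h-\sum_{\theta\in\Theta_\varepsilon}a_\theta(t)e^{i\theta u}\Big|\,du<\varepsilon .$$

*(b) As $\sigma\downarrow0$, the quantity $\sigma\Lambda(1+\sigma+i\theta)$ tends to $1/h$ for $\theta=0$, and to $0$ for $\theta\notin\Theta$.*

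*(c) If $\Theta=\{0\}$, then $R_n/n\to1/h$ outside a set of integers of logarithmic density zero.*

**1.5. Convergence or periodicity.** One nonzero exchange value removes both the exceptional set and the averaging.

**Theorem 2.** *Every ergodic source satisfies $\Theta\subset\mathcal G^\perp$. If $\mathcal G\ne\{0\}$, one of the following holds.*

*(a) $\Theta=\{0\}$; this is the case whenever $\mathcal G=\mathbb R$. Then $R_n\sim n/h$ if and only if the source is regular. For a regular source, one also has $\#\{w:p_w\ge1/x\}\sim x/h$ as $x\to\infty$.*

*(b) $\Theta=(2\pi/a)\mathbb Z$ for some $a>0$. If the source is regular, then $r(t+a)-r(t)\to0$ and $\frac1a\int_t^{t+a}r\to1/h$.*

Part (b) does not assert that $r$ approaches one fixed periodic function. We prove this under a qualitative mixing condition.

Call the source *nonsingular* if $\mu$ is not singular with respect to $\lambda=\mu^-\otimes\mu^+$. Recall that $\mu$ is *weak Bernoulli* if the law $\sum_{|w|=k}\mu_w$ of $(x^-,(T^kx)^+)$ tends to $\lambda$ in total variation. In that case some $\mu_w$ is not singular to $\lambda$. Since $\mu_w$ is carried by $\{\mu(w\mid z)>0\}$, the restriction of $\mu$ to $[w]$ is not singular to $\lambda$ either. So weak Bernoulli sources are nonsingular.

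**Theorem 3.** *For a nonsingular ergodic source, $\mu$ has a density $\rho$ with respect to $\lambda$, one has $\mathcal G\neq\{0\}$, and $\Theta=\mathcal G^\perp$. If the source is also regular, then*
$$\frac{R_n}{n}=\frac1h\sum_{\theta\in\Theta}\alpha_\theta\,\frac{\Gamma(1-i\theta)}{1+i\theta}\,n^{i\theta}+o(1),\qquad 
\alpha_\theta=\int g^{1+i\theta}f_\theta\,d\mu\int\rho^{-i\theta}\,\overline{f_\theta}\,d\mu .$$
*In that case $R_n\sim n/h$ if and only if $\alpha_\theta=0$ for all $\theta\in\Theta\setminus\{0\}$.*

With a mild mixing rate, the method also gives the linear term of the path length. Let $\mu^w$ be the law of $x^+$ given that $x^-$ ends with $w$, and put $\varphi(j)=\sup_{w,B}|\mu^w(T^{-j}B)-\mu^+(B)|$.

**Theorem 4.** *Consider a stationary ergodic source on a finite alphabet. Assume that $\varphi(j)=O(j^{-1-\delta})$ for some $\delta>0$, and that*
$$\mu(uv)\le C\mu(u)\mu(v)\quad\text{for all words }u,v. \tag{4}$$
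*Then $C_n=\frac nh\big(\log n+\Phi(\log n)\big)+o(n)$. The function $\Phi$ is constant if $\mathcal G=\mathbb R$, and is continuous with period $a$ if $\mathcal G=a\mathbb Z$.*

**1.6. Sources that are neither convergent nor periodic.** The last theorem shows that both incommensurable scales of oscillation, in the sense of a dense frequency group, and the exceptional set of Theorem 1 do occur.

**Theorem 5.** *There exist stationary ergodic sources satisfying (1) of the following two kinds.*

*(a) A source on a countable alphabet with $\limsup_{\sigma\downarrow0}\sigma|\Lambda(1+\sigma+i\theta)|>0$ for a dense set of $\theta$. Its frequency group is dense, and $\Re s=1$ is a natural boundary of $\Lambda$.*

*(b) A source on six letters, isomorphic to a Bernoulli shift, with $\Theta=\{0\}$, for which $R_n/n$ does not converge.*

*For neither source is there an $a>0$ with $r(t+a)-r(t)\to0$.*

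Thus "weak Bernoulli" cannot be replaced by "Bernoulli" as a sufficient condition for the classical alternative.

## 2. Natural classes of ergodic sources.

In this section, $g$ and $1/g$ are bounded.

**2.1. Hidden Markov sources and dynamical sources.** Condition (4) gives $\mu\le C\lambda$. It also gives (1), since $\sup_{|u|=\ell}\mu(u)\to0$. So Theorem 3 applies to every ergodic source that satisfies (4).

The Good Class of [17] satisfies (4) by bounded distortion. So does every function of a stationary irreducible finite Markov chain, with $C$ the inverse of the smallest stationary probability. Zero transition probabilities are allowed. Theorem 3 therefore covers all these hidden Markov sources when $h>0$. If the hidden chain is aperiodic and $g=1$, Theorem 4 applies too.

**2.2. Noisy sources and Gibbs sources.** Let $\Sigma$ be finite with at least two letters. Call $\mu$ *non-null* if the probabilities $\mu(x_0=b\mid x_j,\ j\ne0)$, $b\in\Sigma$, have a positive lower bound. The output of a memoryless channel with positive entries, fed with any finite-valued stationary ergodic input, is ergodic and non-null. Call $\mu$ *Gibbs* if, in addition, these conditional probabilities have continuous versions.

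**Corollary.** *A non-null ergodic source is regular and has $\mathcal G\ne\{0\}$. If $\mu$ is Gibbs and is not a Markov chain of finite order, then $R_n\sim n/h$.*

*Proof.* Condition (1) is clear. For letters $b,b'$, the function $\omega_{b,b'}$ is the ratio of their conditional probabilities. If $\mathcal G=\{0\}$, all these ratios equal $1$, so $\mu$ is uniform and memoryless. But then $\log|\Sigma|\in\mathcal G$, a contradiction.

In the Gibbs case $\mu_b$ has full support, so every value of the continuous function $\log\omega_{b,b'}$ is an exchange value. If $\mathcal G$ is discrete, these functions are locally constant, and hence depend on finitely many coordinates. A stationary positive Markov field of finite range on $\mathbb Z$ is a Markov chain of finite order (apply [7, Chapter 3] to blocks). Otherwise $\mathcal G=\mathbb R$, and Theorem 2 applies. ∎

No modulus of continuity is needed. For example, $R_n\sim n/h$ holds for each ergodic phase of the Ising chain with couplings $|i-j|^{-\alpha}$, $\alpha>1$, at every finite positive temperature.

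**2.3. Earlier work and origin of the methods.** Periodic fluctuations of tries go back to Knuth and de Bruijn [9]. The arithmetic alternative appears in [6] for memoryless sources. Markov sources are treated in [16], and dynamical sources in [5, 17]. Janson [8] derives the memoryless case from renewal theory, starting from the convolution (2). The renewal theorems of Lalley [13] and Kombrink [10] give the alternative for Hölder potentials, through transfer operators. For broader ergodic sources, Pittel [15] studies the logarithmic growth of depths, which does not see these fluctuations. Where tameness holds, it gives error terms that the present method does not.

Renewal theorems for stationary increments, under weak dependence conditions, are due to Berbee [2] and Lalley [12]. The increments of $-\log\mu(x_1\cdots x_k)$ are not stationary, however. For a singular source, this quantity differs from the Birkhoff sum of $J$ by a term that tends to infinity in probability (see 3.6). Lemma 1 and Proposition 1 avoid this comparison by using one flow at each end of the word.

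Proving mixing through the invariance of weak limits is an idea used by Babillot [1]. The exchange group and Lemma 4 are modelled on the ratio set and the associated flow of Krieger [11]. Theorem 5(b) combines a construction of Chacon's type [3] with Ornstein's theory [14]. The products in 3.8 are Riesz products of the kind familiar from rank-one systems.

## 3. Proofs.

**3.1. Two flows.** For $m\le k$, put $I(m,k)(x)=-\log\mu(x_{m+1}\cdots x_k)$. By martingale convergence, almost surely,
$$J=\lim_k\,[I(0,k)-I(1,k)],\qquad K:=\lim_m\,[I(-m,1)-I(-m,0)]=-\log\mu(x_1\mid x^-).$$
Both functions are nonnegative with mean $h$. Since $x_1$ has finite entropy, Chung's lemma [4] states that
$$K^\#=\sup_{m\ge0}\,[I(-m,1)-I(-m,0)]$$
is integrable. Also, $I(0,k)$ and $I(-k,0)$ tend to infinity almost surely.

For $D\in\{J,K\}$ and $j\geq 0$, put $D_j=\sum_{0\le i<j}D\circ T^i$ and $D_{-j}=-D_j\circ T^{-j}$. Then
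$$\mu(x_1\cdots x_k\mid x_{k+1},\dots)=e^{-J_k},\qquad \lim_m\,[I(-m,j)-I(-m,0)]=K_j\quad(j\in\mathbb Z).$$

Let $M=\mu\otimes\mathrm{Leb}$ on $X\times\mathbb R$. The map $S_D(x,u)=(Tx,u-D(x))$ preserves $M$. It has the fundamental domain $\Omega_D=\{0\le u<D(x)\}$, which carries the probability $m_D=M/h$. We identify functions on $\Omega_D$ with $S_D$-invariant functions on $X\times\mathbb R$, and write $L^\infty_D$ for the bounded ones.

The translations $V_\tau G(x,u)=G(x,u+\tau)$ define the special flow under $D$, which is ergodic and preserves $m_D$. For $D=J$, its eigenfunctions are the multiples of $e_\theta=e^{i\theta u}f_\theta(x)$, $\theta\in\Theta$. They are orthogonal, so $\Theta$ is countable.

Call $G\in L_D^\infty$ *smooth* if it is the convolution in $u$ of an element of $L^\infty_D$ with a $C^1_c$ kernel. Smooth functions are uniformly Lipschitz in $u$, and they are dense for bounded almost everywhere convergence.

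**3.2. The crossing map.** Let $k_t(x,u)$ be the largest $k\ge0$ with $I(0,k)\le t+u$, or $0$ if there is none. It tends to infinity with $t$. Define
$$\Pi_t(x,u)=\big(T^kx,\ t+u-I(0,k)(x)\big),\qquad k=k_t(x,u).$$
Throughout, $\nu$ is any probability absolutely continuous with respect to $M$. Convergence and tightness of random variables refer to $\nu$-probability as $t\to\infty$.

The first lemma says that the level $t$ is crossed at a typical place in the text.

**Lemma 1.** *Let $\Omega^\#=\{(y,v):0\le v<K^\#(y)\}$. For every $\varepsilon>0$ there is $C$ such that, for all $t\ge C$ and all measurable $B$,*
$$\nu(\Pi_t\in B)\le\varepsilon+C\,M(B\cap\Omega^\#).$$

*Proof.* After a mass $\varepsilon/2$ is discarded, $\nu$ is carried by some $X\times[-c,c]$ and is bounded by $cM$. Put
$$E_L=\{x:\ I(-L,k)-I(0,k)>2c\text{ for all }k\ge0\}.$$
The difference $I(-L,k)-I(0,k)$ increases to infinity with $L$ for each $k$. For fixed $L$, it tends to $J_L(T^{-L}x)$ as $k\to\infty$, and this limit also increases to infinity with $L$. Hence $\mu(E_L)\uparrow1$. Discarding another $\varepsilon/2$, we may assume $x\in E_L$.

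For each fixed $k$, the map $(x,u)\mapsto(y,v)=(T^kx,t+u-I(0,k))$ preserves $M$. If $k=k_t(x,u)$ and $t\ge c$, then $(y,v)\in\Omega^\#$. Given $(y,v)$, an index $k$ can contribute only if
$$T^{-k}y\in E_L,\qquad |v-t+I(-k,0)(y)|\le c .$$
The first condition gives $I(-k-L,0)(y)>I(-k,0)(y)+2c$. So if $k$ contributes, no index $\ge k+L$ does. At most $L$ indices contribute, and $C=cL$ works. ∎

Since $M(\Omega^\#)<\infty$, we obtain, for all $\eta>0$,
$$G_i\to0\ \ M\text{-a.e.}\quad\Longrightarrow\quad\lim_i\limsup_t\ \nu(|G_i\circ\Pi_t|>\eta)=0. \tag{5}$$
In particular, $G\circ\Pi_t$ is tight for every finite measurable $G$.

**Lemma 2.** *(a) Let $k'\geq 0$ be a random index, depending on $t$, such that $t+u-I(0,k')$ is tight. For smooth $G\in L^\infty_K$,*
$$G\big(T^{k'}x,\ t+u-I(0,k')\big)-G\circ\Pi_t\to0 .$$

*(b) Let $\phi\in C_c(\mathbb R)$, and let $\varepsilon_l$ be finite random variables tending to $0$ almost surely. Put $\phi^*(y,v)=\sum_{j\in\mathbb Z}\phi(v-K_j(y))$. Then*
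$$\sum_{l\ge0}\phi\big(t+u-I(0,l)+\varepsilon_l\big)-\phi^*\circ\Pi_t\to0 .$$

*Proof.* Write $k=k_t$ and $(y,v)=\Pi_t(x,u)$. For fixed $j\in\mathbb Z$, apply (5) to the functions $\sup_{m\ge i}|I(-m,j)-I(-m,0)-K_j|$. Since $k\to\infty$, this gives
$$I(0,k+j)(x)-I(0,k)(x)-K_j(y)\to0. \tag{6}$$
By (5) again, $v$ is tight, and $\min(K_L,-K_{-L})(y)$ is large with high probability when $L$ is large. As $I(0,l)$ increases with $l$, the indices for which $|t+u-I(0,l)|$ is below a given bound lie in $[k-L,k+L]$ with high probability.

Both statements now follow from (6). For (a), use $G(y,v)=G(T^jy,v-K_j(y))$ with $j=k'-k$. ∎

The function $\phi^*$ is $S_K$-invariant, and unfolding gives $\int\phi^*dm_K=\frac1h\int\phi$.

**3.3. Limit operators.**

**Proposition 1.** *Every sequence tending to infinity has a subsequence $(t_n)$ for which there is a positive linear map $A:L^\infty_K\to L^\infty_J$ with the following properties.*

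1. *$G\circ\Pi_{t_n+\tau}\to V_\tau AG$ weak-$*$ in $L^\infty(M)$, for all $G$ and $\tau$.*
2. *$A1=1$, $AV_\tau=V_\tau A$, and $\int AG\,dm_J=\int G\,dm_K$.*
3. *$AG$ depends only on $(x^+,u)$.*

*Proof.* By diagonal extraction, $G\circ\Pi_{t_n}$ converges weak-$*$ for all $G$ in a countable $L^1(m_K)$-dense subset of the unit ball. By (5), it then converges for all $G$. The limit $AG$ is positive and linear in $G$, and $A1=1$. Again by (5), $A$ sends bounded almost everywhere convergent sequences to weak-$*$ convergent ones. Property 1 follows from $\Pi_{t+\tau}(x,u)=\Pi_t(x,u+\tau)$.

Let $G$ be smooth. With $k'=1+k_t(S_J(x,u))$, we have
$$\Pi_t(S_J(x,u))=\big(T^{k'}x,\ t+u-J-I(1,k')\big).$$
The second coordinate is tight, by Lemma 1 applied to the image of $\nu$ under $S_J$. Moreover $J+I(1,k')-I(0,k')\to0$. Lemma 2(a) gives $G\circ\Pi_t\circ S_J-G\circ\Pi_t\to0$, so $AG$ is $S_J$-invariant.

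Lemma 2(a) for $V_\tau G$ and $k'=k_{t+\tau}$ gives $G\circ\Pi_{t+\tau}-(V_\tau G)\circ\Pi_t\to0$. Hence $V_\tau AG=AV_\tau G$. Both conclusions extend to all $G$ by continuity.

The functional $G\mapsto\int AG\,dm_J$ is therefore an invariant probability, absolutely continuous with respect to $m_K$. By ergodicity it equals $m_K$.

Finally, approximate $G$, boundedly and almost everywhere, by functions $G'$ of $v$ and of $y_{-N},\dots,y_N$. The function $1_{\{k_t>N\}}\,G'\circ\Pi_t$ depends only on $(x^+,u)$. Take $\nu$ equivalent to $M$. By (5), the distance in $L^2(\nu)$ from $G\circ\Pi_t$ to the closed subspace of functions of $(x^+,u)$ tends to zero. This proves property 3. ∎

**Lemma 3.** *Suppose the source is regular, and let $\phi=\psi$ or $\phi\in C_c(\mathbb R)$. For every $\varepsilon>0$ there are $\nu$ and $G\in L^\infty_K$ with*
$$\limsup_t\Big|\phi*U(t)-\int G\circ\Pi_t\,d\nu\Big|\le\varepsilon,\qquad\Big|\int G\,dm_K-\frac1h\int\phi\Big|\le\varepsilon .$$

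*Proof.* Since $U[t,t+1)$ is bounded, we may cut off the tails and assume $\phi\in C_c$. Let $x$ have law $g\mu$, and put
$$Y_t=\sum_{l\ge0}\phi(t+\log p_{x_1\cdots x_l}).$$
Then $\mathbb EY_t=\phi*U(t)$, which is uniformly continuous in $t$, and $(Y_t)$ is uniformly integrable.

Let $u'$ be independent of $x$ and uniform on $[0,\eta]$, and let $\nu$ be the law of $(x,u'+\log g(x))$. By martingale convergence, $\log p_{x_1\cdots x_l}=\log g-I(0,l)+o(1)$ almost surely. Lemma 2(b) gives
$$Y_{t+u'}-\phi^*\circ\Pi_t\to0. \tag{7}$$
Take for $G$ the truncation of $\phi^*$ at a high level, and take $\eta$ small. ∎

Relation (7) itself does not use regularity.

**3.4. Proof of Theorem 1.** Take $\nu$ and $G$ from Lemma 3, with $\phi=\psi$. There is a probability density $F$ on $\Omega_J$ such that $\int H\,d\nu=\int HF\,dm_J$ for all $H\in L^\infty_J$. Approximating $F$ by a bounded density, write
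$$F=1+\sum_{\theta\in\Theta_\varepsilon}c_\theta\overline{e_\theta}+F_c+F'.$$
Here $\Theta_\varepsilon$ is finite, $F_c\in L^2(m_J)$ is orthogonal to all eigenfunctions, and $\|F'\|_1\|G\|_\infty\le\varepsilon$.

Along a sequence $(t_n)$ given by Proposition 1, $\int G\circ\Pi_{t_n+u}\,d\nu$ converges boundedly to
$$\int G\,dm_K+\sum_{\theta\in\Theta_\varepsilon}c_\theta\langle AG,e_\theta\rangle e^{i\theta u}+\int (V_uAG)F_c\,dm_J+O(\varepsilon).$$
Multiply the third term by its conjugate phase, average over $u\in[0,L]$, and apply Cauchy–Schwarz. The mean of its modulus is at most
$$\|G\|_\infty\Big(\frac1{L^2}\int_0^L\!\!\int_0^L|\langle V_{u-u'}F_c,F_c\rangle|\,du\,du'\Big)^{1/2}.$$
This bound does not depend on $A$. It tends to zero by Wiener's lemma, because the spectral measure of $F_c$ has no atom. Every sequence has a subsequence of this kind, so (a) follows, with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. The coefficients may be taken bounded by $|c_\theta|\,\|G\|_\infty$.

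Letting $L\to\infty$ and then $\varepsilon\to0$, we see that $\frac1t\int_0^tr(u)e^{-i\theta u}du$ tends to $1/h$ for $\theta=0$, and to $0$ for $\theta\notin\Theta$. The Abel means have the same limits. By (3), the bilateral Laplace transform of $r$ is $\Lambda(1+z)\Gamma(1-z)/(1+z)$. Since $r(u)=O(e^u)$ for $u<0$, this proves (b).

If $\Theta=\{0\}$, then (a), (2) and uniform continuity give $\sum_{n\le N}\frac1n|R_n/n-1/h|=o(\log N)$. This implies (c). ∎

**3.5. Exchanges and the proof of Theorem 2.**

**Lemma 4.** *If $H\in L^\infty_J$ depends only on $(x^+,u)$, then $V_\tau H=H$ for all $\tau\in\mathcal G$.*

*Proof.* We may assume that $H$ is smooth, with Lipschitz constant at most $1$. The periods of $H$ form a closed group, so we may also assume that $\tau$ is an exchange value, for words $w,w'$.

Fix $\eta>0$. Choose a set $B$ of contexts with $\mu_w(B)>0$, on which $\mu_{w'}=\omega_{w,w'}\,\mu_w$ and $|\log\omega_{w,w'}-\tau|<\eta$. For $(y,z)\in B$, let $x=(y,wz)$ and $x'=(y,w'z)$ be the two points of $X$ with past $y$. Under $\mu_w|_B$, both have laws bounded by a multiple of $\mu$.

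Under $\mu_w$, the pair $(y_{(m)},z)$ has density $\exp(-J_{m+|w|}(T^{-m}x))$ with respect to the product of counting measure and $\mu^+$. The same holds for $w'$. The martingale theorem gives
$$\Delta_m:=J_{m+|w|}(T^{-m}x)-J_{m+|w'|}(T^{-m}x')\longrightarrow\log\omega_{w,w'}(y,z)$$
almost everywhere on $B$. Move both points forward to the common future $z$. The two properties of $H$ then give
$$H(T^{-m}x,\,u+\Delta_m)=H(T^{-m}x',\,u).$$

The points $T^{-m}x$ and $T^{-m}x'$ agree up to index $m$. Approximating $H(\cdot,u)$ in $L^1(\mu)$ by cylinder functions, we find that $H(T^{-m}x',u)-H(T^{-m}x,u)\to0$ in $L^1(\mu_w|_B)$. Thus
$$\limsup_m\int_B\big|H(T^{-m}x,u+\tau)-H(T^{-m}x,u)\big|\,d\mu_w\le\eta\,\mu_w(B).$$
Average over $m$ and apply the ergodic theorem. We get $\int|H(x,u+\tau)-H(x,u)|\,d\mu\le\eta$, and $\eta$ is arbitrary. ∎

The identity $f_\theta=e^{-i\theta J_n}f_\theta\circ T^n$ and approximation by cylinder functions show that $f_\theta$ depends only on $x^+$. Lemma 4 applied to $e_\theta$ gives $\Theta\subset\mathcal G^\perp$.

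Now let $\mathcal G\ne\{0\}$. Then $\Theta$ is trivial or cyclic. By Proposition 1 and Lemma 4, every $AG$ is periodic under the flow, so
$$AG\text{ lies in the closed span of the }e_\theta,\ \theta\in\Theta. \tag{8}$$

If $\Theta=(2\pi/a)\mathbb Z$, then $V_aAG=AG$. The average of $V_uAG$ over a period is the constant $\int G\,dm_K$. Lemma 3 gives (b).

If $\Theta=\{0\}$, then $AG=\int G\,dm_K$ for every limit operator. Hence $\int G\circ\Pi_t\,d\nu\to\int G\,dm_K$. For a regular source, Lemma 3 gives $r\to1/h$, together with the vague convergence of $U(t+\cdot)$ to $\mathrm{Leb}/h$. Therefore
$$\#\{w:p_w\ge e^{-t}\}=\int_{[0,t]}e^v\,dU(v)\sim e^t/h .$$

Conversely, suppose that $R_n\sim n/h$. Let $Y_t$ be as in Lemma 3, for the kernel $\psi$, and let $u'$ be uniform on $[0,1]$. By (2), $\mathbb EY_{t+u'}\to1/h$. Choose $0\le\phi\le\psi$ in $C_c$, and $L$, such that $\int\min(L,\phi^*)\,dm_K>1/h-\varepsilon$. Relation (7) gives $\liminf\mathbb E\min(L,Y_{t+u'})\ge1/h-\varepsilon$, and so
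$$\limsup_t\ \mathbb E(Y_{t+u'}-L)_+\le\varepsilon .$$
Since $\psi>0$, we have $N_t\le C\,Y_{t+u'}$. For bounded $t$, the variable $N_t$ is bounded, because $\sup_{|w|=k}p_w\to0$. Hence the source is regular. ∎

**3.6. Proof of Theorem 3.**

*The density.* On the coordinates of index $>-m$, the density $\rho_m$ of $\mu$ with respect to $\lambda$ satisfies $\log\rho_m=I(-m,0)-J_m\circ T^{-m}$. It converges $\mu$-almost surely to some $\rho\in(0,\infty]$, and the absolutely continuous part of $\mu$ is its restriction to $\{\rho<\infty\}$. Moreover
$$\log\rho_{m+1}\circ T-\log\rho_m\to K-J,\qquad I(0,k)=J_k+\log\rho_k\circ T^k. \tag{9}$$
So $\{\rho<\infty\}$ is invariant. For a nonsingular source it has full measure, and $K-J=\log\rho\circ T-\log\rho$.

*The two groups.* With respect to $\lambda$, the measure $\mu_w$ has density $\rho_w(y,z)=\rho(y,wz)\,\mu(w\mid z)$. Let $\theta\in\mathcal G^\perp$. For almost every context, the logarithms of the nonzero numbers $\rho_w(y,z)$ differ by elements of $\mathcal G$. The corresponding numbers $\rho_w(y,z)^{i\theta}$ thus have a common value $\kappa(y,z)$. Put $\kappa=1$ if all the $\rho_w$ vanish. For $\mu$-almost every $(y,z)$, taking $w=z_1\cdots z_k$ gives
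$$e^{i\theta J_k(z)}\,\kappa(y,T^kz)=\rho(y,z)^{i\theta}\qquad(k\ge0).$$

Fix $y$ for which this holds on a set of $z$ of positive $\mu^+$-measure. Apply the mean ergodic theorem to $\kappa(y,\cdot)$ and to the isometry $f\mapsto e^{i\theta J}f\circ T$ of $L^2(\mu^+)$. The limit is a fixed vector, and it is nonzero on that set. Its modulus is constant by ergodicity, so $\theta\in\Theta$. Thus $\Theta=\mathcal G^\perp$. Since $\Theta$ is countable, $\mathcal G\ne\{0\}$.

*The asymptotics.* The formula $\widetilde G(x,u)=G(x,u-\log\rho(x))$ defines a bijection from $L^\infty_K$ to $L^\infty_J$. With $k=k_t$ and $(y,v)=\Pi_t(x,u)$, relation (9) gives
$$V_t\widetilde G(x,u)=G\big(y,\ v+\log\rho_k(y)-\log\rho(y)\big).$$
By (5), $G\circ\Pi_t-V_t\widetilde G\to0$ in $L^1(\nu)$ for smooth $G$. This extends to all $G$, by (5) and the invariance of $m_J$.

Let $P$ be the orthogonal projection onto the closed span of the $e_\theta$. It is a conditional expectation, so it preserves $L^\infty_J$. Any weak limit of $V_t(\widetilde G-P\widetilde G)$ is orthogonal to this span, and belongs to it by (8). Hence it vanishes, and
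$$\int G\circ\Pi_t\,d\nu=\int V_tP\widetilde G\,d\nu+o(1). \tag{10}$$
The main term is constant if $\mathcal G=\mathbb R$, and is continuous and $a$-periodic if $\mathcal G=a\mathbb Z$. Its Fourier coefficient at $\theta$ is $\langle\widetilde G,e_\theta\rangle\int e_\theta\,d\nu$.

By Lemma 3, $r$ is also such a function plus $o(1)$. Its coefficients are the limits of the preceding ones along the approximations used in that lemma. As $\eta\to0$, we have $\int e_\theta\,d\nu\to\int g^{1+i\theta}f_\theta\,d\mu$. Also, $\widetilde{\phi^*}$ is the sum of $\phi(u-\log\rho(x))$ over the $S_J$-orbit, so
$$\langle\widetilde{\phi^*},e_\theta\rangle=\frac1h\int\phi(u)e^{-i\theta u}du\int\rho^{-i\theta}\,\overline{f_\theta}\,d\mu .$$
Let $\phi$ tend to $\psi$ and use (3). The resulting series converges absolutely, since $|\alpha_\theta|\le1$. The last assertion follows because $\Gamma$ has no zero. ∎

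**3.7. Proof of Theorem 4.** By 2.1, the source is regular and nonsingular. Let $\mathcal H_k$ and $\mathcal H_k(w)$ be the entropies of $x_1\cdots x_k$ under $\mu$ and $\mu^w$. Then
$$\mathcal H_k(w)-\mathcal H_k=\sum_{j<k}(\mathbb E^w-\mathbb E)\,[I(j,k)-I(j+1,k)]-d_k(w),$$
where the relative entropy $d_k(w)$ increases to a limit $d(w)\in[0,\log C]$.

Under both measures, the $j$-th bracket exceeds $v$ with probability $O(e^{-v})$. It depends only on $x_{j+1},x_{j+2},\dots$. So the $j$-th term is $O(\varphi(j)\log(2/\varphi(j)))$ uniformly in $w$ and $k$, and this bound is summable. Hence $\mathcal H_k(w)-\mathcal H_k$ tends to the bounded function
$$\chi(w)=\sum_{j\ge0}\big(\mathbb E^w[J\circ T^j]-h\big)-d(w).$$
Along $w=x_{-m}\cdots x_0$, each summand is a bounded martingale and $d(w)$ is a bounded submartingale. So $\chi(w)$ has an almost sure limit $\chi_\infty(x)$.

For $t\ge0$, let $l$ be the first index with $I(0,l)>t$. It is a bounded stopping time, and $\mathbb El=U[0,t]$. For large $N$, the chain rule gives
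$$\mathcal H_N=\mathbb E\big[I(0,l)+\mathcal H_{N-l}(x_1\cdots x_l)\big].$$
Let $N\to\infty$. Since $\mathcal H_N-\mathcal H_{N-l}\to hl$, we obtain
$$h\,U[0,t]-t=\mathbb E\big[I(0,l)-t+\chi(x_1\cdots x_l)\big]. \tag{11}$$
The overshoot $I(0,l)-t$ exceeds $v$ with probability at most $|\Sigma|e^{-t-v}\,\#\{w:p_w\ge e^{-t}\}=O(e^{-v})$. The bracket in (11) is therefore uniformly integrable.

Replace $t$ by $t+u$, where $u$ is independent and $\mathbb P(u\le z)=\exp(-e^{-z})$. The event $t+u<0$ contributes $o(1)$. By (5) and (6), $\Pi_t\in\Omega_K$ with probability tending to one, and the bracket equals $G\circ\Pi_t+o(1)$ in probability. Here $G(y,v)=K(y)-v+\chi_\infty(Ty)$ on $\Omega_K$. Truncating $G$ and applying (10), we get
$$h\,\mathbb E\,U[0,t+u]=t+\Phi(t)+o(1),$$
with $\Phi$ as stated.

Finally, $\mathbb E\,U[0,\log n+u]=\sum_wp_w(1-e^{-np_w})$. This differs from $C_n/n$ by $O\big(\sum_wp_w^2e^{-np_w/2}\big)=O(1/n)$. ∎

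**3.8. Proof of Theorem 5(a).** Let $Q_m$ be the largest factorial not exceeding $m+1$. Choose $\beta_m\in\{1,\dots,Q_m\}$ inductively so that $a_m:=\beta_m+\sum_{j<m}a_j$ is divisible by $Q_m$. Then $a_m\log2\sim c\,2^m$ for some $c>0$.

Let $z$ be a Haar-distributed $2$-adic integer. At time $k$, the source emits one symbol, made of the valuation $m$ of $z+k$ and of $\beta_m$ fresh fair bits. This source is stationary and ergodic, its symbols have finite entropy, and it satisfies (1).

A nonempty window has a unique position of maximal valuation $n$, with fewer than $2^n$ positions on each side. Its pattern of valuations has probability $2^{-n-1}$. A side of length $\sum_m\epsilon_m2^m$, with $\epsilon_m\in\{0,1\}$, carries $\sum_m\epsilon_ma_m$ bits. Therefore
$$\Lambda(s)=1+\sum_{n\ge0}2^{-(n+1)s}\,2^{\beta_n(1-s)}\prod_{m<n}\big(1+2^{a_m(1-s)}\big)^2 .$$

Let $\zeta=2^{-i\theta}$ be a root of unity of odd order greater than $1$. Such $\theta$ are dense. No factor $1+\zeta^{a_m}$ vanishes. For large $m$, we have $\zeta^{a_m}=1$, and $\zeta^{\beta_m}$ is constant.

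Fix $y>0$, put $\sigma=y2^{-N}/c$ and $n=N+j$, and let $N\to\infty$. Then
$$\prod_{m<n}\frac{1+2^{-a_m\sigma}}2\longrightarrow\prod_{l<j}\frac{1+e^{-2^ly}}2=\frac{1-e^{-2^jy}}{2^jy}.$$
The $n$-th term of $\sigma\Lambda(1+\sigma+i\theta)$ is $O(2^{-|j|})$. By dominated convergence, there is $C_\theta>0$ such that
$$\sigma|\Lambda(1+\sigma+i\theta)|\to C_\theta\Big|\sum_{j\in\mathbb Z}\zeta^jW(2^jy)\Big|,\qquad W(y)=\frac{(1-e^{-y})^2}{y}.$$
This sum is not identically zero. Indeed, its integral against $y^{-1-i\theta}$ over $[1,2]$ is
$$\int_0^\infty W(y)\,y^{-1-i\theta}dy=\Gamma(-1-i\theta)\,(2^{1+i\theta}-2)\ne0 .$$
So $1+i\theta$ is a singular point, and $\theta\in\Theta$ by Theorem 1(b).

If $r(t+a)-r(t)\to0$, Laplace transforms give $(e^{i\theta a}-1)\,\sigma\Lambda(1+\sigma+i\theta)\to0$ for all $\theta$. This is impossible when $a>0$. ∎

**3.9. Proof of Theorem 5(b).** Define words on the labels $\{2,3\}$ by
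$$B_0=2,\qquad B_{n+1}=B_n^{\,q_n}\,s_n\,B_n^{\,q_n}.$$
Here $s_n$ is alternately $2$ and $3$, and the even integers $q_n\to\infty$ are chosen below. Let $(Y,S)$ be the associated rank-one system, whose $n$-th tower has its levels labelled by $B_n$. Let $\beta:Y\to\{2,3\}$ be the label. This system is ergodic and has zero entropy. Its towers exhaust $Y$, and their levels generate.

Replace the labels independently by uniformly chosen blocks:
$$2\mapsto\mathtt a\text{ or }\mathtt{b\#},\qquad 3\mapsto\mathtt c,\ \mathtt d\text{ or }\mathtt e .$$
Let $\mu$ be the stationary version of the resulting text. It is ergodic, and it satisfies (1) with $\ell=2$. Let $\mu_n$ be obtained in the same way from the periodic sequence $B_n^\infty$.

Since $q_n\to\infty$, all but a fraction $o(1)$ of the windows of $7|B_n|$ labels lie inside a run $B_n^{q_n}$, with asymptotically uniform phase. Thus
$$\mu\text{ and }\mu_n\text{ are at total variation distance }o(1)\text{ on the first }7|B_n|\text{ symbols.} \tag{12}$$

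*The Bernoulli property.* The process $\mu_n$ is a function of a finite irreducible Markov chain, whose state is the position in $B_n$ together with the current symbol. This chain is aperiodic, because a label $2$ takes either one or two steps.

Between two occurrences of the inserted label $s_n$, chain $n+1$, with its position reduced to a position in $B_n$, moves like chain $n$. After each occurrence, run the two chains independently until they meet, and then run them together. The mean meeting time is bounded by a constant $c_n$ that does not depend on $q_n$. So Ornstein's distance satisfies $\bar d(\mu_n,\mu_{n+1})\le(c_n+2)/q_n$.

Choose $q_n$ so that this is at most $2^{-n}$. By (12), the $\bar d$-limit of $\mu_n$ is $\mu$. Functions of mixing finite Markov chains are isomorphic to Bernoulli shifts, and this property is closed under $\bar d$-limits [14]. Hence $\mu$ has it.

*The frequency group.* Since $Y$ has zero entropy, each label is determined by the following ones. The sum of $J$ over a block is therefore the logarithm of its label.

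Let $\theta\in\Theta$. At the beginnings of blocks, $f_\theta$ gives a function $F(y,\xi)$ of $y\in Y$ and of the independent choices $\xi$, which is multiplied by $\beta(y)^{i\theta}$ at each step. For two independent sequences $\xi,\xi'$, the function $F(y,\xi)\overline{F(y,\xi')}$ is invariant under an ergodic product. So $F$ does not depend on $\xi$, and $F\circ S=\beta^{i\theta}F$.

Let $\ell_n$ be the sum of $\log\beta$ over $B_n$. Each of the powers $S^{q_n|B_n|/2}$ and $S^{q_n|B_n|+1}$ preserves the level in tower $n$ on a set of measure $\frac12+o(1)$. On these sets, the accumulated sums of $\log\beta$ are $q_n\ell_n/2$ and $q_n\ell_n+\log s_n$ respectively. Approximating $F$ by functions of the level gives
$$e^{i\theta q_n\ell_n/2}\to1,\qquad e^{i\theta(q_n\ell_n+\log s_n)}\to1 .$$
Hence $2^{i\theta}=3^{i\theta}=1$, and $\theta=0$.

*Failure of convergence.* Under $\mu_n$, a word that meets at least $|B_n|$ blocks determines the phase of the periodic labels. Its probability is a constant, depending only on $n$, times the product of the $1/\beta$ over the blocks it meets.

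Let $k_1$ and $k_2$ be the first times at which the text meets $3|B_n|$ and $3|B_n|+1$ blocks. Under $\mu_n$, the quantity $-\log\mu_n(x_1\cdots x_{k_1})$ is a deterministic number $t_n\to\infty$, and $-\log\mu_n(x_1\cdots x_{k_2})\ge t_n+\log2$.

By (12), the likelihood ratios of $\mu_n$ to $\mu$ at these two stopping times tend to $1$ in probability. Only a forced symbol $\#$ can occur strictly between them. Since $N_t$ is bounded, it follows that
$$U[\,t_n+0.1,\ t_n+0.6\,]\to0 .$$

If $R_n/n$ converged, its limit would be $1/h$, by Theorem 1. By (3), the Fourier transform of $\psi$ has no zero. Wiener's Tauberian theorem would then give $U(t+\cdot)\to\mathrm{Leb}/h$ vaguely, a contradiction.

Finally, suppose that $r(t+a)-r(t)\to0$. Theorem 1(a), with $\Theta=\{0\}$, gives $\int_t^{t+a}|r-1/h|\to0$. Uniform continuity then forces $r\to1/h$, which has just been excluded. ∎
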